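\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Pt}{\widetilde{P}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf How far can we trust the predicted-error bootstrap in high dimensions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For robust regression with $p/n\to\kappa\in(0,1)$, El Karoui and Purdom proposed resampling standardized leave-one-out predicted errors. They supported the proposal with a theorem that the risk depends only on the error variance as $\kappa\to1$. We ask how far the theorem and the method extend. We consider even, convex, Lipschitz losses and symmetric errors with finite variance and no mass at kinks of the loss.

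For Gaussian designs we find the largest possible asymptotic risk exactly, at every $\kappa$. At $\kappa=1/2$, for instance, the variance of a coordinate is at most about $4.97$ times that of least squares, and the constant is sharp. We then derive the limiting coverage of the bootstrap interval. Its worst case over losses and error distributions is positive but below the nominal level at every $\kappa$. We determine it to first order at both ends of the range: the smallest ratio $R(\kappa)$ of the bootstrap length to the correct length satisfies $R(\kappa)\sim\kappa$ as $\kappa\to0$ and $1-R(\kappa)\sim1-\kappa$ as $\kappa\to1$.

No such guarantee holds over elliptical designs. There the coverage can be arbitrarily small with normal errors, for every $\kappa$ and every loss in our class, including the Huber and $L_1$ losses.
\end{abstract}

\section{Introduction}

The residual bootstrap needs a good substitute for the unknown error distribution. Consider the linear model and the estimator
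$$
y_i=X_i'\beta+\eps_i,\quad 1\le i\le n,\qquad
\bh\in\operatorname*{argmin}_{b\in\mathbb{R}^p}\sum_{i=1}^n\rho(y_i-X_i'b),
$$
where $\rho$ is convex and the $\eps_i$ are i.i.d.\ with distribution $G$ and variance $\sigma^2$. El Karoui and Purdom \cite{EKP} showed that the residuals are a poor substitute when $p/n\to\kappa\in(0,1)$, and that the pairs bootstrap and the jackknife also fail. Most of their corrections require a model for the design. They singled out one that does not as a candidate for general use, and that method is our subject.

\paragraph{The predicted-error bootstrap}
Let $\bh_{(i)}$ be the estimator computed without observation $i$, and let $\tilde e_i=y_i-X_i'\bh_{(i)}$. Let $\widehat S^2$ be the empirical variance of the $\tilde e_i$, and $\widehat\sigma^2$ the usual unbiased least-squares estimate of $\sigma^2$. The method \cite[Section 2.3]{EKP} draws errors $\eps_i^*$ from the empirical distribution $\widehat G$ of the numbers $\widehat\sigma\tilde e_i/\widehat S$. It then refits on $y_i^*=X_i'\bh+\eps_i^*$ to get $\bh^*$. The interval for $v'\beta$ runs between the $\alpha/2$ and $1-\alpha/2$ quantiles of $v'\bh^*$ given the data.

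The distribution $\widehat G$ has the right variance and, in general, the wrong shape. The argument that this does little harm for large $\kappa$ rests on the following result \cite[Section 2.4]{EKP}. If $r_\rho(\kappa;G)$ is the limit of $\norm{\bh-\beta}$ for a standard Gaussian design, then
\begin{equation}\label{eq:ekp}
r_\rho^2(\kappa;G)\sim\frac{\sigma^2}{1-\kappa}\qquad(\kappa\to1)
\end{equation}
for a fixed smooth loss that is quadratic near zero and a fixed, suitably regular $G$. For small $\kappa$ the predicted errors should be close to the true ones. In between, the evidence is numerical.

\paragraph{Measuring success: worst-case coverage}
A general-purpose method should work without a separate check for each loss and each error distribution. We therefore fix $\kappa$ and a deterministic direction $v$, and ask for the smallest limiting coverage over all pairs $(\rho,G)$. A pointwise statement such as \eqref{eq:ekp} cannot answer this question. It does not even show that the worst-case coverage is positive.

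\subsection{Organization and main results of the paper}

Our results concern the \emph{regular} pairs $(\rho,G)$ of Section \ref{sec:notation}: even convex Lipschitz losses, and symmetric errors with finite variance and no mass at kinks of the loss. The design is Gaussian except in Section \ref{sec:ell}.

In Section \ref{sec:risk} we compute the supremum of $r_\rho^2(\kappa;G)/\sigma^2$ in closed form for every $\kappa$. It follows that the upper half of \eqref{eq:ekp} holds uniformly in $(\rho,G)$, with a relative error asymptotic to $1/\log(1/(1-\kappa))$.

In Section \ref{sec:boot} we find the limiting coverage of the predicted-error bootstrap, and give explicit upper and lower bounds for its worst case. For nominal 95\% intervals the worst-case coverage is, to first order, $1.56\,\kappa$ near $\kappa=0$ and $0.95-0.23\,(1-\kappa)$ near $\kappa=1$. Thus the undercoverage vanishes much faster than the error in \eqref{eq:ekp}. At intermediate $\kappa$ our two bounds do not coincide.

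In Section \ref{sec:ell} we show that the worst-case coverage over elliptical designs is zero, for each fixed loss and with normal errors. All proofs are in the Appendix.

\subsection{Background: Risk of high-dimensional robust regression}

Let $Z\sim N(0,1)$ be independent of $\eps\sim G$. For $c>0$ write $P=\prox_{c\rho}$ and $Q(x)=x-P(x)$. The risk $r=r_\rho(\kappa;G)$ and an auxiliary constant $c$ solve
\begin{equation}\label{eq:system}
\E Q'(\eps+rZ)=\kappa,\qquad \E Q(\eps+rZ)^2=\kappa r^2 .
\end{equation}
This system was found in \cite{EKBBLY} and justified under various assumptions in \cite{EK13,DM,TAH}. Bellec and Koriyama \cite{BK} proved existence and uniqueness for Lipschitz losses.

The best choice of loss, and lower bounds on $r$ in terms of Fisher information, were studied in \cite{BBEY,DM}. We need a bound in the other direction, in the spirit of the efficiency bound of Hodges and Lehmann \cite{HL}, and we know of no earlier one that is uniform in the loss and the errors. The logarithm that we meet has a counterpart in the risk of minimum $\ell_1$-norm interpolation \cite{WDY,KP}, which concerns a single loss.

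\subsection{Background: Resampling in the proportional regime}

After \cite{EKP}, Clart\'e et al.\ \cite{CVD} computed the asymptotic bias and variance of the standard resampling plans for regularized generalized linear models. Liang and Ma \cite{LM} proposed resampling from a fitted diffusion model. For Gaussian designs there are also consistent estimates of variance and risk that use no resampling \cite{BSZ,BK2}. To our knowledge, no coverage guarantee has been proved for the predicted-error bootstrap.

\subsection{Notations and default conventions}\label{sec:notation}

A \emph{loss} is an even, convex, Lipschitz function $\rho\ge0$ that vanishes only at $0$, and $\psi$ is its right derivative. The pair $(\rho,G)$ is \emph{regular} if $G$ is symmetric, $0<\sigma^2<\infty$, and $\rho$ is differentiable $G$-almost everywhere. The last condition excludes exact recovery of $\beta$. The Lipschitz constant is not restricted.

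If there are several minimizers, we take the one with the smallest residual sum of squares. A Gaussian design has i.i.d.\ $N(0,\Sigma)$ rows with $\Sigma$ positive definite. Designs are independent of the errors, and $v=v(p)\ne0$ is deterministic. We write $\delta=1-\kappa$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha/2)$. The maps $P$ and $Q$ are odd, nondecreasing and 1-Lipschitz.

\section{The Worst-Case Risk}\label{sec:risk}

When $p$ is fixed, an M-estimator can be arbitrarily less efficient than least squares. The median is an example when the error density is small at zero. This cannot happen when $\kappa>0$.

For $t\in(0,1)$ let $\tau=\tau(t)$ satisfy $\Pr(|Z|>\tau)=t$, and define
$$
d(t)=\tau\,\E(|Z|-\tau)_+=2\tau\phi(\tau)-t\tau^2,\qquad D(t)=\min\{d(t),d(1-t)\}.
$$

\begin{theorem}\label{thm:risk}
For every $\kappa\in(0,1)$, the Gaussian-design risk satisfies
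$$
\sup_{(\rho,G)\ \mathrm{regular}}\frac{r_\rho^2(\kappa;G)}{\sigma^2}=\frac1{D(\kappa)} .
$$
Moreover, $D(t)=D(1-t)=t\,[1-(1+o(1))/\log(1/t)]$ as $t\to0$.
\end{theorem}

The proof is in Section \ref{app:risk}. Least squares has squared risk $\sigma^2\kappa/\delta$, so the largest possible variance ratio relative to least squares is $\delta/(\kappa D(\kappa))$. Table \ref{tab} gives some values.

\paragraph{Behavior as $\kappa\to1$}
The theorem gives
$$
\sup_{(\rho,G)}\frac{\delta\,r_\rho^2(\kappa;G)}{\sigma^2}=1+\frac{1+o(1)}{\log(1/\delta)} .
$$
The same expansion holds for $L_1$ regression with normal errors, where \eqref{eq:system} gives $r^2=\sigma^2(\kappa-d(\delta))/d(\delta)$. A version of \eqref{eq:ekp} that covers the usual losses therefore cannot have a faster rate.

\section{The Predicted-Error Bootstrap}\label{sec:boot}

\subsection{Limiting coverage}

Let $r=r_\rho(\kappa;G)$, and define
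\begin{equation}\label{eq:Gstar}
s^2=\frac{\sigma^2}{\sigma^2+r^2},\qquad G_*=\text{law of }s(\eps+rZ),\qquad r_*=r_\rho(\kappa;G_*).
\end{equation}
The ratio $r_*/r$ was used in \cite{EKP} as a proxy for the quality of the bootstrap and was evaluated by simulation. We first show that it determines the coverage of the actual interval.

\begin{theorem}\label{thm:limit}
Let $(\rho,G)$ be regular, let the design be Gaussian, and let $p/n\to\kappa\in(0,1)$. The conditional distribution of $\sqrt p\,v'(\bh^*-\bh)/\sqrt{v'\Sigma^{-1}v}$ given the data converges weakly, in probability, to $N(0,r_*^2)$. The coverage probability of the bootstrap interval for $v'\beta$ tends to $2\Phi(z_\alpha r_*/r)-1$.
\end{theorem}

See Section \ref{app:limit} for the proof. It needs neither smoothness nor strong convexity, so it covers the $L_1$ and Huber losses as they stand.

\subsection{Worst-case coverage}

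Define
$$
R(\kappa)=\inf_{(\rho,G)\ \mathrm{regular}} r_*/r .
$$
By Theorem \ref{thm:limit}, the infimum of the limiting coverage over regular pairs, for Gaussian designs, is $2\Phi(z_\alpha R(\kappa))-1$.

\begin{theorem}\label{thm:cover}
\begin{enumerate}
\item[(a)] For $\kappa\in(0,1)$ and $\theta\in(0,1]$, let $s_\theta^2=\kappa\delta/(\theta^2+\kappa\delta)$. Then
$$
\frac{\kappa}{\delta}\,\frac{D(\kappa)}{1+D(\kappa)}\ \le\ R(\kappa)^2\ \le\ \frac{\kappa}{\delta}\,s_\theta^2+\Big(1-\frac{1-s_\theta}{\theta}\Big)_+^2 .
$$
In particular, $0<R(\kappa)^2\le\kappa/(1+\kappa\delta)<1$.
\item[(b)] As $\kappa\to0$, $R(\kappa)\sim\kappa$.
\item[(c)] As $\kappa\to1$, $1-R(\kappa)\sim1-\kappa$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{app:cover}. Part (c) is the delicate one. Bounding $r$ and $r_*$ separately, as in (a), loses a term of order $1/\log(1/\delta)$. That term is really present in both risks. We show that it cancels in their ratio, uniformly over losses, because the bootstrap refits with the same loss.

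\begin{table}[ht]
\centering
\begin{tabular}{|l|ccccc|}\hline
$\kappa$ & .1 & .3 & .5 & .9 & .99\\ \hline
Largest variance ratio to least squares & 131 & 14.5 & 4.97 & 1.62 & 1.24\\
Worst-case coverage, lower bound & .13 & .36 & .57 & .86 & .920\\
Worst-case coverage, upper bound & .26 & .67 & .79 & .93 & .948\\ \hline
\end{tabular}
\caption{\textbf{Worst cases over regular pairs, Gaussian design.} The first row evaluates Theorem \ref{thm:risk}. The other two evaluate Theorem \ref{thm:cover}(a) for nominal 95\% intervals, with $\theta=.57,.88,1,1,1$ respectively.}\label{tab}
\end{table}

\paragraph{Implications for the bootstrap}
For $\kappa$ near 1, part (c) confirms the intuition of \cite{EKP} in a uniform sense. The worst-case coverage is
$$
1-\alpha-\big(2z_\alpha\phi(z_\alpha)+o(1)\big)(1-\kappa).
$$
This guarantee is one-sided, and we do not bound how conservative the interval can be. For $\kappa$ near 0 there is no comparable guarantee, since the worst-case coverage tends to zero.

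\paragraph{The least favorable examples}
The upper bound in (a) uses rare large errors and a loss that is quadratic in the center and very steep far out. These losses depend on $\kappa$, and for one fixed loss the worst case may be better. The loss of coverage at small $\kappa$ is not confined to them, however. For the $L_1$ loss and errors uniform on $\{-1,1\}$, we also have $r_*/r\to0$ as $\kappa\to0$ (Section \ref{app:L1}).

\section{Elliptical Designs}\label{sec:ell}

An elliptical design has rows $X_i=\lambda_i\Gamma_i$, where the $\Gamma_i$ are i.i.d.\ Gaussian vectors and the $\lambda_i$ are i.i.d.\ scalars independent of them. In the elliptical simulation reported in \cite{EKP}, the method had an error rate near 7\% at nominal level 5\%. This was the evidence that it might be insensitive to the design. In general it is not.

\begin{theorem}\label{thm:ell}
Fix a loss $\rho$ and let $p/n\to\kappa\in(0,1)$. Let $\eps_i\sim N(0,1)$ and $\Gamma_i\sim N(0,I_p)$. Let $\lambda_i=1/\eta$ with probability $\eta$, and $\lambda_i=1$ otherwise. Then
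$$
\lim_{\eta\to0}\ \limsup_{n\to\infty}\ \Pr(\text{the bootstrap interval covers }v'\beta)=0 .
$$
\end{theorem}

Rescaling the design so that $\E\lambda_i^2=1$ changes nothing. The proof is in Section \ref{app:ell}. A few long rows produce large predicted errors, which dominate $\widehat S$. Standardization then shrinks the other predicted errors toward zero, and the robust refit is barely affected by the few that remain large.

\section{Conclusion}

For Gaussian designs and regular pairs, the error variance alone bounds the risk of robust regression, and we have found the best such bound. The predicted-error bootstrap has a positive coverage guarantee at each $\kappa$. The guarantee approaches the nominal level linearly as $\kappa\to1$ and approaches zero linearly as $\kappa\to0$, with constants that cannot be improved. It is lost over elliptical designs, so the method does rely on the geometry of the predictors, although it never models them. The exact value of $R(\kappa)$ at intermediate $\kappa$ remains open.

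\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\textbf{APPENDIX}\end{center}

\section{Technical background}

We use two results on high-dimensional regression. Let $\rho_t(x)=\min_y\{\rho(y)+(x-y)^2/(2t)\}$.

\paragraph{Existence and uniqueness \cite[Theorem 2.1 and (2.5)]{BK}}
For a regular pair and $\kappa\in(0,1)$, the system \eqref{eq:system} has exactly one solution $(r,c)\in(0,\infty)^2$. Moreover $r$ is the unique minimizer on $[0,\infty)$ of
$$
M(a)=\sup_{t>0}\big\{\E\rho_t(\eps+aZ)-\kappa a^2/(2t)\big\}.
$$

\paragraph{The convex Gaussian min-max theorem \cite{TAH}}
Let $X\in\mathbb{R}^{n\times p}$, $g\in\mathbb{R}^n$ and $h\in\mathbb{R}^p$ have independent standard normal entries. For compact sets $B,U$ and a continuous function $f$, put
$$
V=\min_{b\in B}\max_{u\in U}\{u'Xb+f(b,u)\},\qquad
V_0=\min_{b\in B}\max_{u\in U}\{\norm b\,g'u+\norm u\,h'b+f(b,u)\}.
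$$
Then $\Pr(V<t)\le2\Pr(V_0\le t)$ for all $t$. If $B,U$ are convex and $f$ is convex-concave, then also $\Pr(V>t)\le2\Pr(V_0\ge t)$.

\paragraph{Normalization}
Replacing $\eps$ by $\eps/r$ and $\rho$ by a multiple of $\rho(r\,\cdot)$ leaves $r/\sigma$ and $r_*/r$ unchanged. We may therefore assume $r=c=1$ in \eqref{eq:system}. We use Stein's identity $\E Zf(Z)=\E f'(Z)$ without comment.

\section{The worst-case risk (Proof of Theorem \ref{thm:risk})}\label{app:risk}

\subsection{A Gaussian extremal problem}

\begin{lemma}\label{lem:ext}
Let $Q$ be odd and Lipschitz, with $0\le Q'\le1$ and $\E Q'(Z)=t\in(0,1)$. Then $t-\E Q(Z)^2\ge D(t)$. Equality holds for a soft-thresholding map or for a clipping map.
\end{lemma}

The proof is a second-variation argument of the kind used in Gaussian isoperimetry \cite{BBJ}.

\begin{proof}
We have $t-\E Q(Z)^2=\E[Q(Z)(Z-Q(Z))]$. This equals $d(t)$ for soft thresholding and $d(1-t)$ for clipping. We must show that one of these two maps maximizes $V=\int_0^\infty Q^2\phi$.

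Partition $(0,\infty)$ into finitely many intervals. On each, replace $Q'$ by the indicator of a subinterval with the same integral against $\phi$. As the partition is refined, the resulting maps converge pointwise to $Q$, and they are dominated by $|x|$. It therefore suffices to treat maps with $Q'\in\{0,1\}$ and at most $N$ switches on $(0,\infty)$, for each $N$. Among these a maximizer exists, by compactness of $[0,\infty]^N$.

Suppose the maximizer has switches $0<x_1<\dots<x_k<\infty$ with $k\ge2$. Let $\omega_j=\pm1$ be the jump of $Q'$ at $x_j$, and let $\phi_j=\phi(x_j)$. Use the coordinates $y_j=\omega_j(1-\Phi(x_j))$. The constraint fixes $\sum_jy_j$, and $\partial Q(x)/\partial y_j=1_{x>x_j}/\phi_j$. Put
$$
S(x)=\frac1{\phi(x)}\int_x^\infty Q\phi,\qquad T=S'=xS-Q .
$$
Then $\partial V/\partial y_j=2S(x_j)$, so the $S(x_j)$ are all equal. Half the second derivative of $V$ in a direction $u\in\mathbb{R}^k$ is
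\begin{equation}\label{eq:hess}
\int_0^\infty q^2\phi-\sum_j\frac{u_j^2\omega_jT(x_j)}{\phi_j},\qquad q(x)=\sum_j\frac{u_j}{\phi_j}1_{x>x_j}.
\end{equation}
We find $u$ with $\sum_j u_j=0$ that makes this positive.

We have $T(0)=0$, and by Rolle's theorem $T$ vanishes at some $\xi_j\in(x_j,x_{j+1})$ for each $j<k$. Set $\xi_0=0$ and $\xi_k=\infty$. Away from the switches $(\phi T')'=2T\phi$, and $T'$ jumps by $-\omega_j$ at $x_j$. Since $0\le S\le1$, both $T$ and $T'$ grow at most polynomially. Integration by parts gives
$$
\int_{\xi_{j-1}}^{\xi_j}(T'^2+2T^2)\phi=\omega_j\phi_jT(x_j).
$$
Choose $a\ne0$ such that the numbers $u_j=a_j\omega_j\phi_j$ sum to zero, and let $f=a_jT$ on $(\xi_{j-1},\xi_j)$. The function $f$ is continuous. It is not identically zero, because $T$ has a kink at each $x_j$. The sum subtracted in \eqref{eq:hess} equals
$$
A=\int_0^\infty(f'^2+2f^2)\phi=\sum_ju_jf(x_j)=\int_0^\infty q\,(xf-f')\phi .
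$$
Also $\int_0^\infty(xf-f')^2\phi=\int_0^\infty(f'^2+f^2)\phi$. Hence
$$
\int_0^\infty q^2\phi\ \ge\ 2A-\int_0^\infty(f'^2+f^2)\phi\ =\ A+\int_0^\infty f^2\phi\ >\ A .
$$
This contradicts maximality. Since $0<t<1$, there is exactly one switch.
\end{proof}

\subsection{The upper bound}

Take $r=1$. Let $W=\eps+Z$ have distribution function $F$, and write $W=H(Z_0)$ with $H=F^{-1}\circ\Phi$ and $Z_0\sim N(0,1)$. The map $H$ is odd and $H'\ge1$. This is a case of the dispersive ordering in \cite{LT}. To check it, note that $I=\phi\circ\Phi^{-1}$ is concave, so
$$
F'(x)=\E I(\Phi(x-\eps))\le I(F(x)).
$$
Define $Q_0(x)=\int_0^xQ'(H(y))\,dy$ and $P_0(x)=x-Q_0(x)$. Then $\E Q_0'(Z_0)=\kappa$. Since $H'\ge1$, we have $Q(H(x))\ge Q_0(x)\ge0$ and $P(H(x))\ge P_0(x)\ge0$ for $x\ge0$. Using $x^2-Q^2=P^2+2PQ$ and \eqref{eq:system},
$$
\sigma^2+1-\kappa=\E(P^2+2PQ)(W)\ \ge\ \E(P_0^2+2P_0Q_0)(Z_0)=1-\E Q_0(Z_0)^2 .
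$$
Lemma \ref{lem:ext} now gives $\sigma^2\ge D(\kappa)$.

\subsection{A family of examples}\label{app:family}

Let $\psi_0$ be odd, continuous and piecewise linear, with finitely many pieces and positive slopes. Let $Q_{0,c}$ be the associated map $Q$. Fix $\theta\in(0,1)$. For large $a$, define an odd continuous score $\psi_a$ as follows:
\begin{itemize}
\item it equals $\psi_0$ on $[0,\sqrt a]$ and is constant on $[\sqrt a,(1-\theta)a]$;
\item it rises linearly to $a^2$ on the next unit interval and is constant afterwards.
\end{itemize}
Let $\eps$ equal each of $\pm a$ with probability $w/(2a^2)$, and $0$ otherwise. This gives a regular pair with $\sigma^2=w$.

The associated map $Q_{a,c}$ equals $Q_{0,c}$ on $[-\sqrt a,\sqrt a]$. For $t\in[0,1]$ it satisfies $Q_{a,c}(ta)=(t-1+\theta)_+a+O(\sqrt a)$. Since it is 1-Lipschitz, as $a\to\infty$,
\begin{equation}\label{eq:family}
\begin{aligned}
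\E Q_{a,c}'(t\eps+\nu Z)&\to\E Q_{0,c}'(\nu Z),\\
\E Q_{a,c}(t\eps+\nu Z)^2&\to\E Q_{0,c}(\nu Z)^2+w(t-1+\theta)_+^2 .
\end{aligned}
\end{equation}
The convergence is uniform for $t\in[0,1]$ and for $(c,\nu,w)$ in compact subsets of $(0,\infty)^3$. All these expressions are continuous in the parameters. The first limit equals $\E[ZQ_{0,c}(\nu Z)]/\nu$, so it is strictly increasing in $c$.

\paragraph{Sharpness}
Let $Q_{\rm ext}$ be extremal in Lemma \ref{lem:ext} for $t=\kappa$. For small $\zeta>0$ put $Q_0(x)=(1-\zeta)Q_{\rm ext}(x)+\zeta\kappa x$. Its slopes lie in $(0,1)$, so $\psi_0(x-Q_0(x))=Q_0(x)$ defines a score as above, with $Q_{0,1}=Q_0$.

Fix $r=1$ and regard \eqref{eq:system} as two equations for $(c,w)$. By \eqref{eq:family} with $t=\nu=1$, the limiting equations hold at
$$
c=1,\qquad w=(\kappa-\E Q_0(Z)^2)/\theta^2 .
$$
The first is strictly monotone in $c$ and free of $w$. The second is strictly monotone in $w$. Take a small rectangle around this point that is much thinner in $c$ than in $w$. For large $a$, each equation changes sign between the corresponding opposite sides. The Poincar\'e--Miranda theorem gives an exact solution in the rectangle. Letting $\zeta\to0$ and $\theta\to1$ yields regular pairs with $r=1$ and $\sigma^2\to D(\kappa)$.

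\paragraph{The expansion of $D$}
As $t\to0$, the expansion of Mills' ratio gives $d(t)/t=1-2\tau^{-2}+O(\tau^{-4})$, where $\tau^2\sim2\log(1/t)$. A Taylor expansion gives $d(1-t)=t+O(t^2)$. This completes the proof. \qed

\section{The bootstrap distribution (Proof of Theorem \ref{thm:limit})}\label{app:limit}

By equivariance we may take $\beta=0$, $\Sigma=I_p$ and $\norm v=1$. Let $F(b)=n^{-1}\sum_i\rho(\eps_i-X_i'b)$. Call $b$ a $\zeta$-minimizer if $F(b)\le\min F+\zeta$. The next lemma follows the method of \cite{TAH}.

\begin{lemma}\label{lem:shell}
Let $(\rho,G)$ be regular. For each $\eta>0$ there is $\zeta>0$ such that, with probability tending to one, all $\zeta$-minimizers have norm within $\eta$ of $r$ and lie within $\eta$ of one another.
\end{lemma}

\begin{proof}
Write $nF(b)=\sup_u\{u'(\eps-Xb)-\sum_i\rho^\star(u_i)\}$, where $\rho^\star$ is the convex conjugate. Its domain is a bounded interval. If that interval is open, exhaust it by compact intervals and pass to the limit at fixed $n$. Apply the min-max theorem conditionally on $\eps$, with a rotation-invariant set $B$. In the auxiliary problem the best direction for $b$ is $-h$. With $\norm b=a$, the value divided by $n$ is
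\begin{align*}
M_n(a)&=\frac1n\sup_u\Big\{u'(\eps+ag)-a\norm h\norm u-\sum_i\rho^\star(u_i)\Big\}\\
&=\sup_{t>0}\Big\{\frac1n\sum_i\rho_t(\eps_i+ag_i)-\frac{a^2\norm h^2}{2nt}\Big\}.
\end{align*}
The functions $\rho_t$ are continuous and monotone in $t$, and $0\le\rho_t\le\rho$. The law of large numbers therefore holds uniformly in $t$. For $a>0$ the supremum may be restricted to $t$ bounded away from zero. Hence $M_n(a)\to M(a)$ in probability. The $M_n$ have Lipschitz constants that are bounded in probability, so the convergence is uniform on $[0,r+1]$.

Let $\eta<1$. The minimum of $F$ over the ball $\norm b\le r+1$ is at most $M(r)+o_P(1)$. Since $r$ is the unique minimizer of $M$, the minimum over the part of the ball with $|\norm b-r|\ge\eta$ is at least $M(r)+2\zeta-o_P(1)$ for some $\zeta>0$. By convexity this lower bound extends outside the ball. This proves the claim about norms. The midpoint of two $\zeta$-minimizers is a $\zeta$-minimizer, so the parallelogram law gives the other claim after decreasing $\zeta$.
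\end{proof}

\paragraph{The predicted errors}
On the ball $\norm b\le r+1$, deleting one or two terms changes $F$ by at most
$$
2\Lip(\rho)\max_i\big(|\eps_i|+(r+1)\norm{X_i}\big)/n=o_P(1).
$$
By Lemma \ref{lem:shell} and convexity, all leave-one-out and leave-two-out estimators are therefore within $o_P(1)$ of $\bh$, uniformly.

Since $X_1$ is independent of $\bh_{(1)}-\bh_{(1,2)}$, we have $\tilde e_1=\eps_1-X_1'\bh_{(1,2)}+o_P(1)$, and similarly for $\tilde e_2$. Thus $(\tilde e_1,\tilde e_2)$ converges in distribution to two independent copies of $\eps+rZ$. By exchangeability, the empirical distribution of the $\tilde e_i$ converges weakly in probability to the law of $\eps+rZ$. The variables $\tilde e_i^2\,1\{\norm{\bh_{(i)}}\le r+1\}$ are uniformly integrable, and all the indicators equal one with probability tending to one. So the empirical second moment converges too.

The ratio $(n-p)\widehat\sigma^2/\norm\eps^2$, on $\eps\neq0$, has a Beta$((n-p)/2,p/2)$ distribution. Hence $\widehat\sigma^2\to\sigma^2$. We conclude that $\widehat G\to G_*$ in the Wasserstein-1 distance, in probability.

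\paragraph{Two bootstrap replicates}
Generate $\eps_i^*\sim\widehat G$ and $\eps_i^\circ\sim G_*$ from the same uniform variables by the quantile transform. The $\eps_i^\circ$ are independent of the data, and $n^{-1}\sum_i|\eps_i^*-\eps_i^\circ|=o_P(1)$. So $b^*=\bh^*-\bh$ is an $o_P(1)$-minimizer of the objective $F^\circ$ built from $\eps^\circ$. The pair $(\rho,G_*)$ is regular, and Lemma \ref{lem:shell} gives $\norm{b^*}\to r_*$.

Let $b^{**}$ be a second, conditionally independent replicate. Condition on $X$ and $b^{**}$, fix $\eta>0$, and put
$$
F_\pm=\min\{F^\circ(b):\norm b\le r_*+1,\ \pm b'b^{**}\ge\eta\}
$$
whenever these sets are nonempty. The two variables have the same conditional distribution, because $\rho$ is even and $G_*$ is symmetric. Their conditional variances are $O(1/n)$ by the Efron--Stein inequality. Hence $F_+-F_-=o_P(1)$.

If $|(b^*)'b^{**}|\ge\eta$, then one of $F_\pm$, and hence both, are within $o_P(1)$ of $\min F^\circ$. There are then two near-minimizers at distance at least $2\eta/\norm{b^{**}}$. By Lemma \ref{lem:shell} this has vanishing probability. So $(b^*)'b^{**}\to0$.

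\paragraph{Putting everything together}
Rotating the rows of $X$ leaves $\widehat G$ unchanged and rotates $\bh$, $b^*$ and $b^{**}$. We may therefore replace $v$ by an independent uniform unit vector. This gives
$$
\sqrt p\,v'\bh\Rightarrow N(0,r^2),\qquad \sqrt p\,(v'b^*,v'b^{**})\Rightarrow N(0,r_*^2I_2).
$$
The conditional distribution function of $\sqrt p\,v'b^*$ at $x$ thus has mean tending to $\Phi(x/r_*)$ and variance tending to zero, which is Hoeffding's two-replicate argument \cite{Hoe}. Its quantiles converge in probability, and the coverage formula follows. \qed

\section{Worst-case coverage (Proof of Theorem \ref{thm:cover})}\label{app:cover}

Normalize $r=c=1$. Let $(r_*,c_*)$ solve \eqref{eq:system} for $G_*$, with maps $P_*$ and $Q_*$. These maps are evaluated at a variable distributed as
$$
W_*=s\eps+\nu Z,\qquad \nu^2=s^2+r_*^2 .
$$

\subsection{Parts (a) and (b)}

By the Cauchy--Schwarz inequality, $\kappa\nu=\E ZQ_*(W_*)\le\sqrt\kappa\,r_*$. Hence
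\begin{equation}\label{eq:info}
r_*^2\ge\kappa s^2/\delta ,
\end{equation}
which is a simple case of the information bounds in \cite{BBEY,DM}. Theorem \ref{thm:risk} gives $s^2\ge D(\kappa)/(1+D(\kappa))$, and the lower bound in (a) follows.

For the upper bound, use Section \ref{app:family} with $\theta<1$, $\psi_0(x)=\kappa x/\delta$ and $w=\kappa\delta/\theta^2$. The map $Q_{0,c}$ is linear, and its slope is $\kappa$ exactly when $c=1$. Consider errors equal to $t\eps$ plus an independent $N(0,u^2)$ variable. By \eqref{eq:family}, the limiting system has the solution
$$
c=1,\qquad r^2=\kappa u^2/\delta+(t-1+\theta)_+^2/\theta^2 .
$$
When this $r$ is positive, the rectangle argument applies in the variables $(c,r)$. It gives exact solutions that converge to this one, also when $(t,u)$ varies with $a$ and converges. By uniqueness they are the risks.

Taking $(t,u)=(1,0)$ shows that $r\to1$, so $s\to s_\theta$. Taking $(t,u)=(s,sr)$ then shows that $r_*^2$ tends to the upper bound in (a). The case $\theta=1$ follows by continuity, and there the bound is $\kappa/(1+\kappa\delta)$.

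As $\kappa\to0$, the lower bound is asymptotic to $\kappa^2$. For fixed $\theta<1$, the upper bound eventually equals $\kappa^2/(\theta^2+\kappa\delta)$. Letting $\theta\to1$ proves (b).

\subsection{Part (c)}

Part (a) gives $R^2\le1-2\delta+O(\delta^2)$. For the reverse inequality, take any sequence of regular pairs with $\delta\to0$. We must show that $1-r_*^2\le(2+o(1))\delta$, so we may assume $r_*^2\le1-2\delta$. Then \eqref{eq:info} gives $s^2\le\delta/\kappa$, while Theorem \ref{thm:risk} gives $\sigma^2\ge(1-o(1))\delta$. Using \eqref{eq:info} again, we get
\begin{equation}\label{eq:sizes}
\sigma^2\sim s^2\sim\delta,\qquad \nu\to1,\qquad \delta/2\le1-\nu^2\le1-r_*^2
\end{equation}
for small $\delta$.

\paragraph{Preliminary bounds}
For any odd Lipschitz map $P$ with $0\le P'\le1$, define
$$
\mu_P(a)=\E P(a+Z),\qquad \Lambda_P(a)=\E P(Z)^2+\E[2aP(a+Z)-P(a+Z)^2].
$$
The function $\Lambda_P$ is even and vanishes at $0$. Its derivative is $2a\mu_P'(a)+2\E[P(1-P')](a+Z)$. Both $P(1-P')$ and $PP'$ are odd and nonnegative on $(0,\infty)$. So for $a\ge0$ the last expectation lies in $[0,\mu_P(a)]$, and
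\begin{equation}\label{eq:L1}
2\int_0^ab\,\mu_P'(b)\,db\ \le\ \Lambda_P(a)\ \le\ 2a\mu_P(a)\ \le\ 2a^2 .
\end{equation}
For soft thresholding, $\Lambda_P\ge0$ is a risk inequality of Donoho and Johnstone \cite{DJ}. If $P(a)\ge1$, the Lipschitz property also gives
\begin{equation}\label{eq:L2}
\Lambda_P(a)\ge a^2-\E(a-P(a+Z))^2\ge a^2-(a-P(a)+1)^2\ge a(P(a)-1).
\end{equation}
Finally, $\mu_P'(a)=e^{-a^2/2}\E[P'(Z)\cosh(aZ)]$ is even and 1-Lipschitz, with second derivative bounded by $2$. For $x\ge0$ we have
\begin{equation}\label{eq:mu}
e^{-a^2/2}\mu_P'(0)\le\mu_P'(a)\le e^{a^2/2}\mu_P'(0)^{1/2},\qquad P(x)\le\frac{\mu_P'(0)}{2\phi(x)} .
\end{equation}

\paragraph{An identity for the difference of the risks}
From now on $P=\prox_\rho$. Put $\Ph(x)=P_*(\nu x)/\nu$ and $\xi=s\eps/\nu$, so that $\E\xi^2\sim\delta^2$. Define
$$
m=\E P(Z)^2,\quad \widehat m=\E\Ph(Z)^2,\quad L=\E\Lambda_P(\eps),\quad \widehat L=\E\Lambda_{\Ph}(\xi).
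$$
The first equations of the two systems say that $\E\mu_P'(\eps)=\E\mu_{\Ph}'(\xi)=\delta$. By \eqref{eq:mu}, Jensen's inequality and the bound on the second derivative,
\begin{equation}\label{eq:first}
\E ZP(Z)\le\delta+O(\delta^2),\qquad \E Z\Ph(Z)=\delta+O(\delta^2).
\end{equation}
Expanding the squares in the second equations gives
$$
\delta=\sigma^2+m-L,\qquad \delta r_*^2=\sigma^2-2\delta s^2+\nu^2(\widehat m-\widehat L).
$$
Subtracting,
\begin{equation}\label{eq:key}
\delta(1-r_*^2)=2\delta s^2+(m-\nu^2\widehat m)+(\nu^2\widehat L-L).
\end{equation}
We will prove
\begin{equation}\label{eq:claims}
m-\nu^2\widehat m\le o(\delta)(1-\nu^2),\qquad \widehat L\le L+o(\delta^2).
\end{equation}
Together with \eqref{eq:sizes} and \eqref{eq:key}, these give $1-r_*^2\le(2+o(1))\delta$.

\paragraph{The first inequality in \eqref{eq:claims}}
Lemma \ref{lem:ext} applied to $\Ph$, with \eqref{eq:first} and $D(t)\sim t$, shows that $\widehat m=o(\delta)$. It remains to bound $m-\widehat m$.

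Put $g(y)=\psi(\nu y)$ and $\gamma=c_*/\nu$. On $(0,\infty)$, $\Ph$ is the generalized inverse of $y+\gamma g(y)$. Let $\Pt$ be the generalized inverse of $y+g(y)$, extended as an odd function. Since $\nu\le1$, we have $P\le\Pt\le P/\nu$ on $(0,\infty)$. If $\gamma\le1$, then $\Ph\ge P$ there and $m\le\widehat m$.

Suppose $\gamma>1$. Let $I(y)=[y+g(y),\,y+\gamma g(y)]$ and $J(y)=\int_{I(y)}\phi$. Integrating over the region between the graphs of $\Ph$ and $\Pt$,
$$
\Delta:=\E Z(\Pt-\Ph)(Z)=2\int_0^\infty\!\!\int_{I(y)}x\phi(x)\,dx\,dy,\qquad
m-\widehat m\le4\int_0^\infty yJ(y)\,dy .
$$
By \eqref{eq:sizes} and \eqref{eq:first}, $\Delta=O(\delta)(1-\nu^2)$.

Fix $K\ge3$. By \eqref{eq:mu}, $\Pt(K)=O_K(\delta)$. In $4\int_0^1yJ(y)\,dy$, the points with $x\ge Ky$ contribute at most $2\Delta/K$. The other points have $x<Ky\le K$ and $y\le\Pt(K)$, so they contribute $O_K(\delta^3)$.

For small $\delta$ we have $\Pt(K)<1/2$, and so $g(1/2)\ge2$. Now
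$$
J(y)=\int_1^\gamma g(y)\,\phi(y+tg(y))\,dt ,
$$
and $u\phi(y+tu)$ is decreasing in $u\ge1$ when $t\ge1$. Hence $J(y)\le e^{-(y-1)}J(y_0)$ whenever $1/2\le y_0\le1\le y$. It follows that $\int_1^\infty yJ\le6\int_0^1yJ$. Altogether,
$$
m-\widehat m\le14\Delta/K+O_K(\delta^3).
$$
Since $K$ is arbitrary, the inequality follows.

\paragraph{The second inequality in \eqref{eq:claims}, when $c_*\ge s$}
Here $y+\psi(y)\le(y+c_*\psi(y))/s$ for $y\ge0$. Therefore $P(|\eps|)\ge P_*(s|\eps|)=\nu\Ph(|\xi|)$.

Fix $\eta\in(0,1)$. If $\mu_{\Ph}(|\xi|)\le\eta|\xi|$, then $\Lambda_{\Ph}(\xi)\le2\eta\xi^2$ by \eqref{eq:L1}. For small $\delta$ this case includes all $|\xi|\le8/\eta$, by \eqref{eq:mu} and \eqref{eq:first}. Otherwise $|\xi|>8/\eta$ and $\Ph(|\xi|)\ge\eta|\xi|-1$, so
$$
P(|\eps|)-1\ge\eta s|\eps|-2\ge\eta s|\eps|/2 .
$$
Then \eqref{eq:L2} and \eqref{eq:L1} give $\Lambda_P(\eps)\ge\eta s\eps^2/2\ge2\xi^2\ge\Lambda_{\Ph}(\xi)$, once $s\le\eta\nu^2/4$. Thus $\widehat L\le L+2\eta\,\E\xi^2$, and $\eta$ is arbitrary.

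\paragraph{The second inequality in \eqref{eq:claims}, when $c_*<s$}
By \eqref{eq:L1}, $\widehat L=O(\delta^2)$. We show that $L/\delta^2\to\infty$.

Let $f$ and $f_*$ be the densities of $W=\eps+Z$ and $W_*$. The increasing bijection $u(x)=P(x)+c_*Q(x)$ satisfies $P_*(u(x))=P(x)$. The first equations of the two systems can therefore be written as
\begin{equation}\label{eq:two}
2\int_0^\infty P'(x)f(x)\,dx=\delta=2\int_0^\infty P'(x)f_*(u(x))\,dx .
\end{equation}
For $0\le x\le1/s$ we have $u(x)\le P_*(u(x))+1$. Since $P_*(2)=O(\delta)$ by \eqref{eq:mu}, $u$ cannot reach $2$ on this interval. So $u(x)\le sx+O(\delta)$ there. By symmetry of $G$ and Jensen's inequality,
$$
f_*(u)\ge\nu^{-1}\phi(u/\nu)\,e^{-\E\xi^2/2}.
$$
For $x\le1/2$, this and \eqref{eq:sizes} give $f_*(u(x))\ge\phi(0)(1+\delta/8-o(\delta))$, whereas $f(x)\le\phi(0)$. For $1/2\le x\le1/s$ we have, uniformly,
$$
f_*(u(x))-f(x)\ge\phi(sx)-\phi(x)-o(1),
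$$
which is bounded away from zero. In both ranges $f_*(u(x))\ge(1+\delta/10)f(x)$ for small $\delta$. Then \eqref{eq:two} forces
$$
\E[P'(W);\,|W|>1/s]\ge\delta^2/11 .
$$

Let $B=\{|\eps|>1/(2s)\}$. Since $\Pr(|Z|>1/(2s))=o(\delta^2)$, we get $\E[\mu_P'(\eps);B]\ge\delta^2/12$. Also $\Pr(B)\le4s^2\sigma^2=O(\delta^2)$. By the Cauchy--Schwarz inequality, $\E[\mu_P'(\eps)^2;B]\ge c_0\delta^2$ for a constant $c_0>0$.

The function $\mu_P'$ is 1-Lipschitz with values in $[0,1]$. So \eqref{eq:L1} gives $\Lambda_P(a)\ge a\mu_P'(a)^2/2$ for $a\ge2$. Therefore $L\ge c_0\delta^2/(4s)$, and $s\to0$. This completes the proof of Theorem \ref{thm:cover}. \qed

\subsection{The $L_1$ example}\label{app:L1}

For the $L_1$ loss, $Q$ is clipping at $\pm c$. The system gives $\Pr(|\eps+rZ|<c)=\kappa$ and $\sqrt\kappa\le c/r\le\sqrt{\kappa/\delta}$. For $a\ge0$ and $0<t\le1$,
$$
t\phi(a)\le\Pr(|a+Z|<t)\le2t\phi(a)e^a .
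$$
Let $\eps$ be uniform on $\{-1,1\}$, let $a=1/r$, and let $\kappa\le1/2$. Then $\phi(a)\le\sqrt\kappa\le4\phi(a)e^a$, so $a\to\infty$ as $\kappa\to0$. With $u=r_*/(sr)$, the same bounds for $G_*$ give
$$
\frac{u}{\sqrt{1+u^2}}\ \phi\Big(\frac a{\sqrt{1+u^2}}\Big)\le\sqrt\kappa\le4\phi(a)e^a .
$$
This is impossible for large $a$ if $u$ stays bounded away from zero. Hence $r_*/r\le u\to0$.

\section{Elliptical designs (Proof of Theorem \ref{thm:ell})}\label{app:ell}

Take $\beta=0$, $\norm v=1$ and $\eta<\kappa/5$. The positive constants $c_1,c_2,C$ depend only on $\rho$ and $\kappa$. Let $\Gamma$ be the matrix with rows $\Gamma_i$. The singular values of a $k\times p$ standard Gaussian matrix, $k\ge p$, all lie within $\sqrt p+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ \cite{DS}.

\paragraph{The size of the estimators}
Take a union bound over all ways to delete a small fixed fraction of the rows of $\Gamma$. Outside an exponentially unlikely event, every remaining matrix has least singular value at least a constant times $\sqrt n$. For each $b$, delete the rows with the largest $|\Gamma_i'b|$. Each deleted value must be at least a constant times $\norm b$. Since $\lambda_i\ge1$, we get $n^{-1}\sum_i|X_i'b|\ge2c_1\norm b$ for all $b$.

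Let $b$ be the estimator computed from any error vector $e$. By convexity and optimality,
\begin{equation}\label{eq:apriori}
\rho(c_1\norm b)\le\frac1n\sum_i\rho\Big(\frac{X_i'b}2\Big)\le\frac1{2n}\sum_i\big[\rho(e_i)+\rho(e_i-X_i'b)\big]\le\frac{\Lip(\rho)}n\sum_i|e_i| .
\end{equation}
In particular $\norm\bh\le C$ outside an exponentially unlikely event.

Outside another such event, there are at most $2\eta n$ long rows and $\norm\Gamma_{\rm op}^2\le5n$. Then $X'X$ has at least $p/2$ eigenvalues that are at most $5n$. Given $X$, the least-squares estimator $\bh_{LS}$ is $N(0,(X'X)^{-1})$. It is independent of $\bh-\bh_{LS}$, which is a function of the least-squares residuals. So $\norm\bh^2$ stochastically dominates $\chi^2_{\lceil p/2\rceil}/(5n)$.

The same arguments apply with one row deleted. With probability tending to one, the norms of $\bh$ and of all the $\bh_{(i)}$ therefore lie in $[c_2,C]$.

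\paragraph{The bootstrap errors}
All limits below are in probability, with $n\to\infty$ and then $\eta\to0$. Given $\lambda_i$ and the other observations, $\tilde e_i$ is $N(0,1+\lambda_i^2\norm{\bh_{(i)}}^2)$. Since $\E\lambda_i\le2$, Markov's inequality shows that $n^{-1}\sum_i|\tilde e_i|$ is bounded in probability.

Among the long rows, the expected fraction with $|\tilde e_i|\le\eta^{-3/4}$ is $O(\eta^{1/4})+o(1)$. Hence $n^{-1}\sum_i\tilde e_i^2\ge\eta^{-1/2}/4$ with probability tending to one, and $\widehat S\to\infty$. Since $\widehat\sigma\to1$, we get $n^{-1}\sum_i|\eps_i^*|\to0$. By \eqref{eq:apriori}, $\norm{\bh^*-\bh}\to0$.

By rotational invariance $\sqrt p\,v'(\bh^*-\bh)\to0$, and so do its conditional quantiles. Both endpoints of the interval are thus within $o_P(p^{-1/2})$ of $v'\bh$. But $\bh$ has a uniformly distributed direction and norm at least $c_2$, so $\sqrt p\,|v'\bh|$ is bounded away from zero in probability. The coverage therefore tends to zero. \qed

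\end{document}
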